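\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Failure of Langevin Dynamics from a Random Start:\\ A Long-Time Analysis of Tensor PCA and Single-Index Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
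\maketitle

\begin{abstract}
Langevin and Glauber dynamics, started at random and run at a fixed temperature, are conjectured to fail at tensor PCA for signal strengths at which spectral methods succeed. Existing lower bounds either start the dynamics from a data-dependent distribution or expire after a fixed polynomial time.

We prove this conjecture for tensors of every order $p\ge5$, at every constant temperature. In dimension $N$ and at signal strength $N^\alpha$ with $\alpha<(p-3)/2$, both dynamics remain uncorrelated with the signal for a stretched exponential time, whereas spectral methods succeed for $\alpha>(p-2)/4$. The same argument shows that statistical query hardness at tolerance of order $\beta^{-3/2}$ obstructs Langevin training at inverse temperature $\beta$. This tolerance depends neither on the training time nor on the architecture.

The main tool is a comparison inequality for two reversible dynamics with nearby potentials. It holds at all time scales and requires no mixing.
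\end{abstract}

\section{Introduction and informal summary of results}

Suppose that a unit vector $\theta\in\Reals^N$ is to be estimated from the tensor
\begin{align}\label{eq:model}
 Y=\lambda\sqrt N\,\theta^{\otimes p}+G,
\end{align}
where $p\ge3$ is fixed and $G$ has i.i.d.\ standard Gaussian entries. This is the tensor PCA problem of \citet{RM14}, a standard test case for gradient methods in non-convex learning. The maximum likelihood estimator maximizes
\begin{align}\label{eq:H}
 H(w):=\sqrt N\ip{Y,w^{\otimes p}}=\lambda N\ip{\theta,w}^p+\sqrt N\ip{G,w^{\otimes p}}
\end{align}
over unit vectors $w$. Write $\lambda=N^\alpha$. Recovery is statistically possible for every $\alpha>0$, and spectral methods achieve it in polynomial time for $\alpha>(p-2)/4$ \citep{RM14,HSS15,BHH23}.

A generic alternative is to pick a random point and run the Langevin dynamics whose invariant density is proportional to $e^{\beta H}$. \citet{BGJ20} showed that this works for $\alpha>(p-2)/2$, which is also the threshold predicted for approximate message passing. Local Markov chains at a fixed temperature are conjectured not to reach the spectral threshold from a cold start in polynomial time; see \citet{DS26a} for a recent statement of the question.

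Two kinds of evidence support the conjecture. The first is a free energy barrier around the equator $\ip{\theta,w}=0$. It gives a stretched exponential lower bound for $\alpha<(p-2)/2$ when the initial point is drawn from a Gibbs measure \citep{BGJ20}. A random start, however, has density as large as $e^{\Theta(N)}$ relative to such a measure, which overwhelms the barrier. The second is a comparison with the dynamics for $\lambda=0$ by Girsanov's theorem. This allows a random start, but its error grows linearly in time, so it expires at a fixed polynomial horizon. Counting gradient evaluations cannot do better, because polynomially many gradients determine $H$.

We give a comparison whose error does not grow with time. Informally, it has the following consequences.
\begin{enumerate}
\item In tensor PCA with $\alpha<(p-3)/2$ and any constant $\beta$, Langevin dynamics on the sphere and Glauber dynamics on the hypercube, started uniformly at random, have vanishing correlation with $\theta$ up to time
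\begin{align}\label{eq:informal}
 \exp\left(cN^{(p-3-2\alpha)/(p-1)}\right).
\end{align}
Since $(p-3)/2>(p-2)/4$ for $p\ge5$, this proves the conjecture for these orders. The bound also covers simulated annealing with up to $N$ stages of exponentially distributed length.
\item Suppose that, in some learning problem, each statistical query of tolerance $c\sqrt D\,\beta^{-3/2}$ is informative about at most an $e^{-D}$ fraction of the targets, where $D\le\beta$. Then Langevin training at inverse temperature $\beta$, on $n\gtrsim\beta^3$ samples, needs time $e^{\Omega(D)}$ up to polynomial factors. In particular, no smooth architecture of polynomial size learns a $d$-dimensional single-index model of generative exponent $k$ in polynomial time when $d\le\beta\le d^{k/6-\Omega(1)}$, however many samples it is given.
\end{enumerate}
We do not reach the predicted exponent $(p-2)/2$. For $p=4$ our range ends exactly at the spectral threshold, and for $p=3$ it is empty. Section~\ref{sec:discussion} shows that the general inequality behind these results is tight up to a logarithm.

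\subsection{Method of analysis: an overview}

We split the potential as $V+h$, where $V$ does not depend on the target and $h$ is small at all points that are uninformative about it. Until the dynamics finds an informative point, it behaves as if $|h|\le\eps$ everywhere. It is therefore enough to show that a uniformly small perturbation cannot turn a rare event into a likely one.

Over a long run, the perturbed and unperturbed path laws can be nearly singular. We compare only the laws $\tilde\mu$ and $\mu$ of the state at an independent exponential time. These solve resolvent equations, and they still determine the expected time spent in any set. With $\pi$ the Gibbs measure of $V$, we study
\begin{align}\label{eq:functional}
 \int\left(\frac{\dd\tilde\mu}{\dd\pi}\right)^{q}\left(\frac{\dd\mu}{\dd\pi}\right)^{-1}\dd\pi .
\end{align}
For $q=2$ this is one plus the $\chi^2$ divergence. Its integrand is then convex but degenerate, and it cannot absorb any mismatch between the two generators. Raising $q$ by an amount of order $\eps^2$ supplies enough strict convexity. The price is that \eqref{eq:functional} now depends on $\pi$, through a power of order $\eps^2$. If $V$ has oscillation $\Lambda$, the random start thus costs a factor $e^{O(\eps^2\Lambda)}$ instead of $e^\Lambda$. In tensor PCA we have $\eps\approx\lambda N^{1-p/2}$ and $\Lambda\approx N$, which explains the exponent $(p-3)/2$.

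\subsection{Related work}

The closest work is that of \citet{BGJ20}, described above. Free energy barriers were also used for sparse PCA by \citet{BWZ20} and for nonlinear regression by \citet{BMNW23}. These arguments produce bad initializations, but do not show that a uniformly random one is bad. \citet{CMZ23} treat the natural empty initialization of the Metropolis process for planted clique, over a range of temperatures, by an argument specific to that model. On the algorithmic side, averaging improves on plain gradient descent for tensor PCA \citep{BCR20}, and \citet{DS26a,DS26b} reach the spectral threshold with averaged, annealed Markov chains. Our bounds concern the states of the chain and not their averages.

From a data-independent start, sharp limitations are known on dimension-free time scales. See \citet{CMW20} for first-order methods in estimation, and \citet{S23} and \citet{HS25} for Langevin dynamics in spherical spin glasses.

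Lower bounds for gradient-based learning often compare the algorithm with a run that ignores the target \citep{Sh18,AB22}, or simulate it by statistical queries \citep{AKMSS21}. We also compare with such a run. For Gaussian gradient noise, the earlier comparisons accumulate error at every step. They therefore give only polynomial time bounds on problems that statistical queries of inverse polynomial tolerance can solve. Our verification of statistical query hardness for single-index models is the usual correlation argument \citep{FGRVX17,DPLB24}.

The idea that entropy production limits the response of a relaxing system to a small field appears in \citet{CDK97}. The boundedness of the total entropy production was used, without mixing, by \citet{LMRRW24} to analyze randomly stopped chains and by \citet{HWVSS25} to bound generalization error. The convexity of power functions relative to a pair of different elliptic operators is a theme of the Bellman function method \citep{CD20}, and Lemma~\ref{lm:convex} is an elementary inequality of this kind.

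\section{The main results}

We first specify the dynamics. The state space $\sW$ carries a reference probability measure $\nu$, and we consider two settings.

\emph{Diffusions.} Either $\sW$ is the unit sphere of $\Reals^N$, $\nu$ is uniform and $\cL_0$ is the Laplace--Beltrami operator, or $\sW=\Reals^N$, $\nu$ is standard Gaussian and $\cL_0=\Delta-\ip{w,\nabla}$. A \emph{potential} is a bounded $C^2$ function $U$. The \emph{$U$-dynamics} is the diffusion with generator $\cL_U=\cL_0-\ip{\nabla U,\nabla}$. In the Gaussian case this is Langevin dynamics with weight decay,
\[
 \dd W_t=-\big(W_t+\nabla U(W_t)\big)\dd t+\sqrt2\,\dd B_t .
\]

\emph{Chains.} Here $\sW$ is a standard Borel space with a $\nu$-reversible Markov kernel $K$, and a potential is a bounded measurable function. From a state $w$, the $U$-dynamics proposes $v\sim K(w,\cdot)$ and accepts it with probability $1\wedge e^{U(w)-U(v)}$ (Metropolis rule) or $1/(1+e^{U(v)-U(w)})$ (heat-bath rule). Glauber dynamics is the heat-bath rule with $K$ flipping a uniformly chosen coordinate.

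A \emph{schedule} consists of numbers $0\le\gamma_1\le\dots\le\gamma_J\le1$ and $T_1,\dots,T_J>0$. The \emph{run of $U$} starts from $W_0\sim\nu$ and, in stage $j$, follows the $\gamma_jU$-dynamics for an independent time $\zeta_j$ of mean $T_j$. This time is exponential for diffusions and geometric on $\{0,1,\dots\}$ for chains. We write $T=\sum_jT_j$.

A fixed temperature corresponds to $J=1$. In that case $\Prob(\zeta_1\ge T)\ge1/e$, with $T$ an integer for chains. Hence \emph{every bound below also holds at a fixed temperature over the deterministic horizon $[0,T]$, after multiplication by $e$.}

We study the run of $V+h$, where $V$ is a deterministic potential and $h$ is a random one. A second random function $u$ measures progress. The pair $(h,u)$ is jointly measurable and independent of the internal randomness of the run. Our assumptions are as follows.
\begin{enumerate}[label={\bf (A.\arabic*)}]
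\item $\sup V-\inf V\le\Lambda$.
\item For some $\eps\in(0,1/10]$, we have $|h(w)|\le\eps$ whenever $u(w)\le2$.
\item For each fixed $w\in\sW$, $\Prob(u(w)>1)\le e^{-D}$.
\item For diffusions, $u$ is $C^2$, and the function
\[
 g:=\|\nabla u\|^2+|\cL_0u|+|\ip{\nabla(V+h),\nabla u}|
\]
satisfies $\E\|g\|^2_{L^{2\Lambda+2}(\nu)}\le R^2$. For chains nothing is required, and we set $R=1$.
\end{enumerate}
In the applications $R$ is polynomial in the problem parameters. Nothing is assumed about the local minima of $V$ or about mixing times.

\begin{theorem}\label{thm:main}
Under {\bf (A.1)}--{\bf (A.4)}, the run of $V+h$ with any schedule satisfies
\begin{align}\label{eq:main}
 \Prob\big(u(W_t)\ge2\text{ at some time in the run}\big)\le(1+10TR)\exp\left(-\frac{D-4\eps^2(\Lambda+6J)}{6}\right).
\end{align}
\end{theorem}

Our first application is to tensor PCA. We take either the diffusion on the unit sphere, or any of the above chains on $\{\pm N^{-1/2}\}^N$ with $\nu$ uniform. In both cases $\theta\sim\nu$ is independent of $G$. Working on the sphere of radius $\sqrt N$ would only rescale time by a factor $N$.

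\begin{theorem}\label{thm:tensor}
For every $p\ge4$ there are $c,C>0$ such that the following holds. Let $N\ge2$, $\beta\ge1$ and $\lambda\ge1$, and put
\[
 D_*:=\left(\frac{N^{p-3}}{\beta^3\lambda^2}\right)^{1/(p-1)}.
\]
Then the run of $-\beta H$ with any schedule having $J\le N$ satisfies
\begin{align}\label{eq:tensor}
 \Prob\left(|\ip{\theta,W_t}|\ge\sqrt{D_*/N}\text{ at some time in the run}\right)\le(1+T)N^Ce^{-cD_*}.
\end{align}
\end{theorem}

Note that $D_*/N\le N^{-2/(p-1)}$, so \eqref{eq:tensor} gives \eqref{eq:informal}. Inverse temperatures below $1$ are covered through $\gamma_1$. The inverse temperature may also grow: for $\beta=N^b$ and $\lambda=N^\alpha$, the time bound is stretched exponential whenever $3b+2\alpha<p-3$.

Our second application is to learning from samples. Let $(P_\theta)$ be a family of data distributions, with $\theta$ drawn from a prior, and let $P_0$ be a reference distribution. Call the family \emph{$(\tau,D)$-hard} if
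\[
 \Prob\big(|P_\theta(\phi)-P_0(\phi)|>\tau\big)\le e^{-D}\qquad\text{for every measurable }\phi\text{ with values in }[0,1].
\]
This is the property by which statistical query lower bounds are usually proved. Given a loss $\ell(w,z)\in[0,1]$ and i.i.d.\ samples $Z_1,\dots,Z_n$ from $P_\theta$, let
\[
 F_\theta(w):=P_\theta(\ell(w,\cdot)),\qquad F_0(w):=P_0(\ell(w,\cdot)),\qquad \widehat F(w):=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
We use the diffusion on $\Reals^N$. We assume that $\ell(\cdot,z)$ is $C^2$ and that, for some $r\ge0$ and $M_*\ge1$,
\begin{align}\label{eq:growth}
 \|\nabla\ell(w,z)\|+\|\nabla^2\ell(w,z)\|\le M(z)(1+\|w\|)^r,\qquad P_0(M^4)\vee\sup_\theta P_\theta(M^4)\le M_*^4 .
\end{align}
The model is otherwise arbitrary.

\begin{theorem}\label{thm:sq}
Let $1\le D\le\beta$, and suppose that the family is $(\tau,D)$-hard with $\tau=\sqrt D/(30\beta^{3/2})$. If \eqref{eq:growth} holds and $n\ge450\beta^3$, then the run of $\beta\widehat F$ with any schedule having $J\le\beta$ satisfies
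\[
 \Prob\big(|F_\theta(W_t)-F_0(W_t)|\ge2\tau\text{ at some time in the run}\big)\le(1+T)(2\beta NM_*)^{C}e^{-D/9},
\]
where $C\ge1$ depends only on $r$.
\end{theorem}

In a \emph{single-index model}, $\theta$ is uniform on the unit sphere of $\Reals^d$, and $z=(x,y)$, where $x\sim N(0,I_d)$ and the law of $y$ given $x$ depends only on $\ip{\theta,x}$. Let $P_0$ be the product of the marginals of $x$ and $y$. We assume that the $\chi^2$ divergence $\kappa$ of $P_\theta$ from $P_0$ is finite, so that
\begin{align}\label{eq:hermite}
 \frac{\dd P_\theta}{\dd P_0}(x,y)=1+\sum_{j\ge k}c_j(y)\,\mathrm{He}_j(\ip{\theta,x}),\qquad\sum_{j\ge k}\E c_j(y)^2=\kappa,
\end{align}
with $\mathrm{He}_j$ the orthonormal Hermite polynomials. The first index $k\ge1$ with $c_k\ne0$ is the \emph{generative exponent}. For $k\ge3$, order $d^{k/2}$ samples suffice for recovery in polynomial time \citep{DPLB24}. Let the loss have the form $\ell(w,(x,y))=\ell_0(f_w(x),y)$, and let $F_{\rm const}:=\inf_a\E\ell_0(a,y)$ be the risk of the best constant prediction.

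\begin{corollary}\label{cor:single}
Let $k\ge7$, $\beta\ge d$, $n\ge450\beta^3$ and $J\le\beta$, and assume \eqref{eq:growth}. Then the run of $\beta\widehat F$ satisfies
\[
 \Prob\big(F_\theta(W_t)\le F_{\rm const}-1/\beta\text{ at some time in the run}\big)\le(1+T)(2\beta NM_*)^{C}\exp\left(-c\,(d^k/\beta^6)^{1/(k-2)}\right),
\]
where $C$ depends only on $r$, and $c>0$ depends only on $k$ and $\kappa$.
\end{corollary}

\section{Proofs of the main results}

\subsection{A high-level overview}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item If two potentials differ by at most $\delta$, then one stage of any mean length increases \eqref{eq:functional} by a factor of at most $e^{6\delta^2}$ (Proposition~\ref{prop:stage}).
\item Changing the Gibbs measure between stages costs $e^{\delta^2\Lambda}$ in total. H\"older's inequality then compares the probabilities of any event under the two runs (Proposition~\ref{prop:run}).
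\item We apply this to $V$ and to $V$ plus a truncation of $h$. The run of $V$ is independent of $u$, so it rarely visits $\{u>1\}$, and the same then holds for the truncated run. That run agrees with the true one until progress is made.
\end{enumerate}
The other results follow by checking {\bf (A.1)}--{\bf (A.4)}.

\subsection{Technical lemmas}\label{ssec:lemmas}

For diffusions, the Dirichlet form of the $U$-dynamics is
\begin{align}\label{eq:form_diff}
 \cE_U(f,\phi):=\int\ip{\nabla f,\nabla\phi}\,e^{-U}\dd\nu,\qquad f,\phi\in\cD:=H^1(\nu).
\end{align}
For chains it is
\begin{align}\label{eq:form_chain}
 \cE_U(f,\phi):=\frac12\iint\big(f(v)-f(w)\big)\big(\phi(v)-\phi(w)\big)c_U(w,v)\,\nu(\dd w)K(w,\dd v),\qquad f,\phi\in\cD:=L^2(\nu).
\end{align}
Here $c_U(w,v)=e^{-U(w)}\wedge e^{-U(v)}$ for the Metropolis rule, and $c_U(w,v)=(e^{U(w)}+e^{U(v)})^{-1}$ for the heat-bath rule. The following lemmas are proved in Appendix~\ref{app:lemmas}.

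\begin{lemma}[the law at a memoryless time]\label{lm:resolvent}
Let $\mu$ be a probability measure whose density with respect to $e^{-U}\nu$ takes values in $[c_1,c_2]\subset(0,\infty)$. Follow the $U$-dynamics from $\mu$ for an independent exponential (for chains, geometric) time $\zeta$ of mean $T$, and let $\mu^+$ be the law of $W_\zeta$. Then the density $\rho$ of $\mu^+$ with respect to $e^{-U}\nu$ belongs to $\cD$, takes values in $[c_1,c_2]$, and satisfies
\begin{align}\label{eq:resolvent}
 \int\rho\phi\,e^{-U}\dd\nu+T\,\cE_U(\rho,\phi)=\int\phi\,\dd\mu,\qquad\forall\phi\in\cD .
\end{align}
Moreover, for every measurable $f\ge0$,
\begin{align}\label{eq:occupation}
 \E\int_0^\zeta f(W_t)\,\dd t=T\mu^+(f),
\end{align}
where for chains the integral is the sum over $0\le t<\zeta$.
\end{lemma}

\begin{lemma}[weighted convexity]\label{lm:convex}
Let $0<\delta\le1/5$, $q=2+\delta^2$, and $\Phi(a,b)=a^q/b$ on $(0,\infty)^2$. For every $\omega\in[e^{-\delta},e^\delta]$ and all vectors $\xi,\eta$ in a Euclidean space,
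\begin{align}\label{eq:convex}
 \omega\,\Phi_{aa}\|\xi\|^2+(1+\omega)\Phi_{ab}\ip{\xi,\eta}+\Phi_{bb}\|\eta\|^2\ge0 .
\end{align}
In particular, $\Phi$ is convex.
\end{lemma}

\begin{lemma}[a crude density bound]\label{lm:density}
In the run of a potential $U$, the law at the end of each stage is at most $e^{\sup U-\inf U}\nu$.
\end{lemma}

\begin{lemma}[hardness of single-index models]\label{lm:single}
The family \eqref{eq:hermite} is $(\tau,D)$-hard whenever $D\ge1$ and $\tau\ge\sqrt\kappa\,(2kD/d)^{k/4}$.
\end{lemma}

\subsection{Comparison over a single stage}

Fix $\delta\in(0,1/5]$, and let $q$ and $\Phi$ be as in Lemma~\ref{lm:convex}. Call a probability measure \emph{regular} if its density with respect to $\nu$ is bounded away from $0$ and $\infty$. By Lemma~\ref{lm:resolvent}, each stage preserves regularity. For a potential $U$ with Gibbs probability measure $\pi_U\propto e^{-U}\nu$, and for regular $\tilde\mu$ and $\mu$, define
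\[
 I_U(\tilde\mu,\mu):=\int\Phi\left(\frac{\dd\tilde\mu}{\dd\pi_U},\frac{\dd\mu}{\dd\pi_U}\right)\dd\pi_U .
\]

Let $\tilde U$ be a potential with $|\tilde U-U|\le\delta$. Let $\mu^+$ be obtained from $\mu$ by one stage of the $U$-dynamics, and $\tilde\mu^+$ from $\tilde\mu$ by one stage of the $\tilde U$-dynamics, both of mean length $T$. After adding the same constant to both potentials, we may assume that $\pi:=\pi_U=e^{-U}\nu$. Put $\omega:=e^{U-\tilde U}$, and define the functions $a,b,a_0,b_0$ by
\[
 \tilde\mu^+=a\,\omega\,\pi,\qquad\mu^+=b\,\pi,\qquad\tilde\mu=a_0\,\pi,\qquad\mu=b_0\,\pi .
\]
By Lemma~\ref{lm:resolvent}, $a$ and $b$ belong to $\cD$ and take values in a compact subset of $(0,\infty)$. Hence $\Phi_a(a,b)$ and $\Phi_b(a,b)$ belong to $\cD$. Below, $\Phi$ and its derivatives are evaluated at $(a,b)$ unless indicated otherwise.

Use $\phi=\Phi_a$ in \eqref{eq:resolvent} for $\tilde U$, use $\phi=\Phi_b$ in \eqref{eq:resolvent} for $U$, and add. Since $a\Phi_a=q\Phi$ and $b\Phi_b=-\Phi$, this gives
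\begin{align}\label{eq:tested}
 \int(q\omega-1)\Phi\,\dd\pi+T\big[\cE_{\tilde U}(a,\Phi_a)+\cE_U(b,\Phi_b)\big]=\int(a_0\Phi_a+b_0\Phi_b)\,\dd\pi .
\end{align}
We claim that the bracket is nonnegative. For diffusions, the chain rule shows that it equals
\[
 \int\Big(\omega\,\Phi_{aa}\|\nabla a\|^2+(1+\omega)\Phi_{ab}\ip{\nabla a,\nabla b}+\Phi_{bb}\|\nabla b\|^2\Big)\dd\pi,
\]
and \eqref{eq:convex} applies. For chains, fix a pair $(w,v)$ and write $[f]:=f(v)-f(w)$. The integrand of the bracket is $\frac12c_U(w,v)$ times
\[
 \omega'[a][\Phi_a]+[b][\Phi_b],\qquad\text{where }\omega':=\frac{c_{\tilde U}(w,v)}{c_U(w,v)}\in[e^{-\delta},e^\delta].
\]
This expression is the average of the left-hand side of \eqref{eq:convex} along the segment from $(a(w),b(w))$ to $(a(v),b(v))$, with weight $\omega'$, $\xi=[a]$ and $\eta=[b]$. The claim follows. We may therefore drop the only term of \eqref{eq:tested} in which $T$ appears explicitly.

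For the right-hand side of \eqref{eq:tested}, convexity gives
\[
 a_0\Phi_a+b_0\Phi_b\le\Phi(a_0,b_0)-\Phi+a\Phi_a+b\Phi_b=\Phi(a_0,b_0)+(q-2)\Phi .
\]
With $s:=q(\omega-1)$, we obtain
\begin{align}\label{eq:almost}
 \int(1+s)\Phi\,\dd\pi\le I_U(\tilde\mu,\mu).
\end{align}
On the other hand, $I_U(\tilde\mu^+,\mu^+)=\int\omega^q\Phi\,\dd\pi$. Since $\delta\le1/5$, we have $|s|\le2.04(e^\delta-1)\le2.3\delta<1/2$. Using $\omega\le e^{\omega-1}$ and $\log(1+s)\ge s-s^2$, we get
\[
 \omega^q\le e^s\le e^{s^2}(1+s)\le e^{6\delta^2}(1+s).
\]
Together with \eqref{eq:almost}, this proves the following.

\begin{proposition}\label{prop:stage}
If $|\tilde U-U|\le\delta\le1/5$, then, for every $T>0$ and all regular $\tilde\mu$ and $\mu$,
\[
 I_U(\tilde\mu^+,\mu^+)\le e^{6\delta^2}I_U(\tilde\mu,\mu).
\]
\end{proposition}

\subsection{Comparison over the whole run}

Let $V$ satisfy {\bf (A.1)}, and let $\tilde V$ be a potential with $|\tilde V-V|\le\delta$. Denote by $\mu_j$ and $\tilde\mu_j$ the laws at the end of stage $j$ in the runs of $V$ and $\tilde V$ with a common schedule. Set $\mu_0=\tilde\mu_0=\nu$ and $\gamma_0=0$, so that $I_{\gamma_0V}(\tilde\mu_0,\mu_0)=1$.

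In terms of densities with respect to $\nu$,
\[
 I_U(\tilde\mu,\mu)=\int\Phi\left(\frac{\dd\tilde\mu}{\dd\nu},\frac{\dd\mu}{\dd\nu}\right)\left(\frac{\dd\pi_U}{\dd\nu}\right)^{-\delta^2}\dd\nu .
\]
The density $\dd\pi_{\gamma_{j-1}V}/\dd\pi_{\gamma_jV}$ is a constant multiple of $e^{(\gamma_j-\gamma_{j-1})V}$, and its infimum is at most $1$. It is therefore bounded by $e^{(\gamma_j-\gamma_{j-1})\Lambda}$. Combining this with Proposition~\ref{prop:stage}, we have
\[
 I_{\gamma_jV}(\tilde\mu_j,\mu_j)\le e^{6\delta^2}I_{\gamma_jV}(\tilde\mu_{j-1},\mu_{j-1})\le e^{6\delta^2+\delta^2(\gamma_j-\gamma_{j-1})\Lambda}I_{\gamma_{j-1}V}(\tilde\mu_{j-1},\mu_{j-1}).
\]
By induction, $I_{\gamma_jV}(\tilde\mu_j,\mu_j)\le e^{\delta^2(\Lambda+6J)}$ for all $j\le J$.

Now let $0\le f\le1$, and let $\tilde\rho$ and $\rho$ be the densities of $\tilde\mu_j$ and $\mu_j$ with respect to the probability measure $\pi_{\gamma_jV}$. H\"older's inequality with exponents $q$, $q$ and $q/(q-2)$ gives
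\[
 \tilde\mu_j(f)=\int\left(\frac{\tilde\rho^{\,q}}{\rho}\right)^{1/q}(\rho f^q)^{1/q}\cdot1\;\dd\pi_{\gamma_jV}\le I_{\gamma_jV}(\tilde\mu_j,\mu_j)^{1/q}\,\mu_j(f)^{1/q}.
\]
Since $\tilde\mu_j(f)\le1$ and $q\le3$, we arrive at our comparison inequality.

\begin{proposition}\label{prop:run}
Suppose that {\bf (A.1)} holds and $|\tilde V-V|\le\delta\le1/5$. Then, for every schedule, every $j\le J$ and every measurable $f$ with values in $[0,1]$,
\[
 \tilde\mu_j(f)^3\le e^{\delta^2(\Lambda+6J)}\mu_j(f).
\]
\end{proposition}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Put $A:=D-4\eps^2(\Lambda+6J)$. We may assume that $A\ge0$, since otherwise \eqref{eq:main} is trivial. Choose a smooth $\psi:\Reals\to[-2\eps,2\eps]$ with $\psi(s)=s$ for $|s|\le\eps$, and set
\[
 \tilde V:=V+\psi\circ h,\qquad S:=\{w:u(w)>1\}.
\]
By {\bf (A.2)}, $\tilde V=V+h$ on $\{u\le2\}$. Let $\tilde W$ be the run of $\tilde V$, and let $\tilde\mu_j$ be its law at the end of stage $j$, conditionally on $(h,u)$.

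The corresponding laws $\mu_j$ for the run of $V$ are deterministic. Let $f=\one_S$ for diffusions, and $f=K(\cdot,S)$ for chains. In both cases {\bf (A.3)} and Fubini's theorem give $\E\mu_j(f)\le e^{-D}$ and $\E\nu(S)\le e^{-D}$. Proposition~\ref{prop:run} with $\delta=2\eps$ and Jensen's inequality then yield
\begin{align}\label{eq:rare}
 \E\tilde\mu_j(f)\le\left(e^{4\eps^2(\Lambda+6J)}\,\E\mu_j(f)\right)^{1/3}\le e^{-A/3}.
\end{align}

\emph{Chains.} Couple $W$ and $\tilde W$ using the same initial point and stage lengths and, while they agree, the same proposals and acceptance variables. If the initial point and all proposals of $\tilde W$ lie outside $S$, then the two runs coincide and never enter $S$. By \eqref{eq:occupation}, the conditional expected number of proposals of $\tilde W$ that lie in $S$ is $\sum_jT_j\tilde\mu_j(f)$. The probability in \eqref{eq:main} is thus at most $e^{-D}+Te^{-A/3}$, which suffices.

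\emph{Diffusions.} Drive $W$ and $\tilde W$ by the same initial point, stage lengths and Brownian motion. Let $\sigma$ be the first time at which $u(W_t)\ge2$, or the end of the run if there is no such time. The drifts are locally Lipschitz and agree on the open set $\{u<2\}$, so $W_t=\tilde W_t$ for $t\le\sigma$.

Take a $C^2$ function $\chi:\Reals\to[0,1]$ that vanishes on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $|\chi'|,|\chi''|\le6$. One choice is $\chi(1+s)=6s^5-15s^4+10s^3$ for $s\in[0,1]$. In every stage,
\[
 \big|\cL_{\gamma_j(V+h)}(\chi\circ u)\big|=\big|\chi'(u)\,\cL_{\gamma_j(V+h)}u+\chi''(u)\|\nabla u\|^2\big|\le6g\one_S .
\]
Apply It\^o's formula conditionally on $(h,u)$ and the stage lengths. The local martingale is removed by localization and bounded convergence. Using \eqref{eq:occupation} for $\tilde W$, we get
\begin{align}\label{eq:dynkin}
 \Prob\big(u(W_\sigma)\ge2\,\big|\,h,u\big)\le\E\big[\chi(u(W_\sigma))\,\big|\,h,u\big]\le\nu(S)+6\sum_{j=1}^JT_j\,\tilde\mu_j(g\one_S).
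\end{align}
By Lemma~\ref{lm:density}, $\tilde\mu_j\le e^{\Lambda+1}\nu$, and therefore
\[
 \tilde\mu_j(g^2)\le\tilde\mu_j\big(g^{2\Lambda+2}\big)^{1/(\Lambda+1)}\le e\,\|g\|^2_{L^{2\Lambda+2}(\nu)}.
\]
The Cauchy--Schwarz inequality, {\bf (A.4)} and \eqref{eq:rare} now give $\E\tilde\mu_j(g\one_S)\le\sqrt e\,R\,e^{-A/6}$. Taking expectations in \eqref{eq:dynkin} and using $6\sqrt e\le10$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:tensor}}

Constants in this proof depend only on $p$. Let $\|G\|$ be the supremum of $\ip{G,w_1\otimes\dots\otimes w_p}$ over unit vectors. This is at most twice the maximum over a $1/(2p)$-net of the sphere in each argument, and such a net can be chosen with at most $(5p)^N$ points. A union bound shows that $\|G\|\le C_1\sqrt N$ with probability at least $1-e^{-N}$. Since $D_*\le N$, the exceptional event can be absorbed into \eqref{eq:tensor}.

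Condition on such a $G$; the law of $\theta$ is unchanged. For a small constant $c_1\in(0,1/2]$, let $s:=c_1D_*$ and
\[
 V(w):=-\beta\sqrt N\ip{G,w^{\otimes p}},\qquad h(w):=-\beta\lambda N\ip{\theta,w}^p,\qquad u(w):=\frac{N\ip{\theta,w}^2}{s}.
\]
Then $V+h=-\beta H$, and the event in \eqref{eq:tensor} implies that $u(W_t)\ge2$ at some time. We may assume that $s\ge1$, since otherwise \eqref{eq:tensor} is trivial for $c\le c_1$ and $C\ge2$. In particular, $\beta,\lambda\le N^p$.

Assumption {\bf (A.1)} holds with $\Lambda=2C_1\beta N$, so $\Lambda+6J\le C_2\beta N$ for some $C_2\ge1$. On both the sphere and the hypercube, $\Prob(N\ip{\theta,w}^2>s)\le2e^{-s/2}$. Thus {\bf (A.3)} holds with $D=s/2-\log2$. On $\{u\le2\}$ we have $|h|\le\eps:=\beta\lambda N(2s/N)^{p/2}$. By the definition of $D_*$,
\[
 4\eps^2\,C_2\beta N=2^{p+2}C_2\,\beta^3\lambda^2N^{3-p}s^p=2^{p+2}C_2\,c_1^{p-1}s\le\frac{s}{25}
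\]
once $c_1$ is small enough. Since $s\le N$, this also gives $\eps\le1/10$, which verifies {\bf (A.2)}.

Finally, on the sphere,
\[
 \|\nabla u\|\le2N,\qquad|\cL_0u|=\frac{2N}{s}\big|1-N\ip{\theta,w}^2\big|\le2N^2,\qquad\|\nabla(V+h)\|\le p\beta N(C_1+\lambda).
\]
Hence {\bf (A.4)} holds with $R\le N^{C_3}$. We have $D-4\eps^2(\Lambda+6J)\ge s/3-\log2$, so Theorem~\ref{thm:main} gives \eqref{eq:tensor} with $c=c_1/18$. \qed

\subsection{Proofs of Theorem~\ref{thm:sq} and Corollary~\ref{cor:single}}

Take
\[
 V:=\beta F_0,\qquad h:=\beta(\widehat F-F_0),\qquad u:=\frac{(F_\theta-F_0)^2+(\widehat F-F_\theta)^2}{2\tau^2}.
\]
These functions are $C^2$ by \eqref{eq:growth} and dominated convergence, and $|F_\theta-F_0|\ge2\tau$ implies $u\ge2$. Assumption {\bf (A.1)} holds with $\Lambda=\beta$. On $\{u\le2\}$ we have $|\widehat F-F_0|\le\sqrt8\,\tau$, so {\bf (A.2)} holds with $\eps=3\beta\tau=\frac1{10}\sqrt{D/\beta}$. For fixed $w$, hardness and Hoeffding's inequality give
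\[
 \Prob(u(w)>1)\le e^{-D}+2e^{-2n\tau^2}\le3e^{-D}.
\]
This is {\bf (A.3)} with $D-\log3$ in place of $D$.

To check {\bf (A.4)}, let $\bar M:=M_*+\frac1n\sum_iM(Z_i)$, so that $\E\bar M^4\le16M_*^4$. All three risks take values in $[0,1]$, and their first two derivatives are bounded by $\bar M(1+\|w\|)^r$. Differentiating $u$, we find
\[
 g(w)\le C_0\,\tau^{-4}\beta N\bar M^2(1+\|w\|)^{2r+1}
\]
for an absolute constant $C_0$. The $L^m(\nu)$ norm of $1+\|w\|$ is $O(\sqrt{N+m})$, and $1/\tau\le30\beta^{3/2}$. Thus {\bf (A.4)} holds with $R\le(2\beta NM_*)^{C}$, where $C$ depends only on $r$.

Since $\Lambda+6J\le7\beta$, we have $4\eps^2(\Lambda+6J)\le0.28D$. The exponential factor in \eqref{eq:main} is then at most $3^{1/6}e^{-0.12D}\le2e^{-D/9}$. This proves Theorem~\ref{thm:sq}, after enlarging $C$.

For the corollary, take $D=c_1(d^k/\beta^6)^{1/(k-2)}$, with $c_1=c_1(k,\kappa)\in(0,1]$ small enough that
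\[
 \sqrt\kappa\left(\frac{2kD}{d}\right)^{k/4}\le\frac{\sqrt D}{30\beta^{3/2}}=\tau .
\]
Such a constant exists, as one sees by taking fourth powers. Since $\beta\ge d$, we have $D\le d\le\beta$. If $D<1$, the claim is trivial with $c=c_1/9$. Otherwise Lemma~\ref{lm:single} shows that Theorem~\ref{thm:sq} applies. Under $P_0$ the label is independent of the input, so $F_0\ge F_{\rm const}$ everywhere. As $2\tau\le1/\beta$, the event in the corollary is contained in the event in Theorem~\ref{thm:sq}. \qed

\section{Discussion and directions for future research}\label{sec:discussion}

\paragraph{The remaining gap in the exponent.}
Theorem~\ref{thm:tensor} uses only two properties of the noise: it is independent of $\theta$, and $\|G\|=O(\sqrt N)$. The factor $\sqrt N$ that separates our bound on $\lambda$ from the predicted one comes from the term $\eps^2\Lambda$ in \eqref{eq:main}. So does the exponent $3/2$ in Theorem~\ref{thm:sq}. In general this term is necessary up to a logarithm, because a potential can spend its range on many weakly biased decisions and then combine them. Appendix~\ref{app:tight} proves the following.

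\begin{proposition}\label{prop:tight}
There is an absolute constant $C$ with the following property. For all $D\ge1$ and $\eps\in(0,1/10]$, there is a finite Metropolis chain satisfying {\bf (A.1)}--{\bf (A.3)} with $\eps^2\Lambda\le CD\log(D/\eps)$, for which the $(V+h)$-dynamics started from $\nu$ reaches $\{u\ge2\}$ within $CD/\eps^2$ steps with probability at least $1/3$.
\end{proposition}

The range $(p-3)/2\le\alpha<(p-2)/2$ therefore cannot be reached by improving Theorem~\ref{thm:main} under the same assumptions. We leave it open, together with the conjecture for $p=3$ and $p=4$.

\paragraph{Discretization.}
Metropolis and Glauber chains are covered exactly. An unadjusted discretization of the diffusion is in general not reversible, but our bounds transfer to it when it is accurate enough. Suppose that, given the data, its output is within relative entropy $\mathcal K$ of the state of the diffusion at time $T$. If the diffusion succeeds with probability at most $\delta_0<1$, then by the data-processing inequality the discretization succeeds with probability at most $(\mathcal K+\log2)/\log(1/\delta_0)$. For smooth dissipative losses, \citet{RRT17} bound this relative entropy for stochastic gradient Langevin dynamics by the elapsed time multiplied by a quantity linear in the step size and the gradient variance. We do not know what happens at a fixed step size over superpolynomial times.

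\paragraph{Lower temperatures and other schedules.}
Theorem~\ref{thm:tensor} separates local dynamics from spectral methods for $\beta=N^b$ with $b<(p-4)/6$. It does not cover gradient flow. Nor does it give a separation for the posterior distribution, where $\beta$ is of order $\lambda$. For annealing, the proof uses memoryless stage lengths to obtain \eqref{eq:resolvent}. It would be interesting to extend Proposition~\ref{prop:run} to arbitrary deterministic cooling schedules and to dynamics with momentum.

\appendix

\section{Background on reversible dynamics}\label{app:background}

We use the following standard facts; see \citet{BGL14} and \citet{FOT11}.

For diffusions, the form \eqref{eq:form_diff} is the closure of its restriction to smooth compactly supported functions. Its domain $H^1(\nu)$ does not depend on $U$, because $U$ is bounded. The constant function $1$ belongs to the domain and has zero energy, so the diffusion does not explode. Its semigroup $(P_t)$ is self-adjoint on $L^2(e^{-U}\nu)$. A smooth function of finitely many bounded elements of $H^1(\nu)$ belongs to $H^1(\nu)$, and the chain rule holds.

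For chains, let $P$ be the transition operator, and write $P_t=P^t$ and $\cL_U=P-I$. Multiplying the acceptance probability by $e^{-U(w)}$ gives the symmetric function $c_U(w,v)$. Hence $P$ is self-adjoint on $L^2(e^{-U}\nu)$.

In both settings, the domain of $\cL_U$ is contained in $\cD$, and every $f$ in that domain satisfies
\begin{align}\label{eq:ibp}
 -\int\phi\,\cL_Uf\,e^{-U}\dd\nu=\cE_U(f,\phi),\qquad\forall\phi\in\cD .
\end{align}
If $\zeta$ is exponential with mean $T$, or, for chains, geometric with $\Prob(\zeta=t)=T^t/(1+T)^{t+1}$, then
\begin{align}\label{eq:res_op}
 \E P_\zeta=(I-T\cL_U)^{-1}.
\end{align}

\section{Proofs for Section~\ref{ssec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:resolvent}]
Let $\rho_0$ be the density of $\mu$ with respect to $e^{-U}\nu$. By self-adjointness, the law of $W_t$ has density $P_t\rho_0$, so $\rho=\E P_\zeta\rho_0$. Markov operators preserve constant upper and lower bounds, which gives $c_1\le\rho\le c_2$. By \eqref{eq:res_op}, $\rho$ lies in the domain of $\cL_U$ and $\rho-T\cL_U\rho=\rho_0$. Integrating against $\phi\,e^{-U}\nu$ and using \eqref{eq:ibp} gives \eqref{eq:resolvent}.

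For \eqref{eq:occupation}, note that $\Prob(\zeta>t)$ equals $T$ times the density of $\zeta$ at $t$ in the exponential case, and equals $T\,\Prob(\zeta=t)$ in the geometric case. Multiply by $\E f(W_t)$ and integrate or sum over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:convex}]
With $\xi'=\xi/a$ and $\eta'=\eta/b$, the left-hand side of \eqref{eq:convex} equals
\[
 \Phi\cdot\Big(\omega q(q-1)\|\xi'\|^2-(1+\omega)q\ip{\xi',\eta'}+2\|\eta'\|^2\Big).
\]
This is nonnegative if $(1+\omega)^2q^2\le8\omega q(q-1)$, which is equivalent to
\[
 \frac{(\omega-1)^2}{4\omega}\le\frac{q-2}{q}.
\]
The left-hand side equals $\sinh^2(\frac12\log\omega)\le\sinh^2(\delta/2)\le\delta^2/3$. The right-hand side equals $\delta^2/(2+\delta^2)\ge\delta^2/3$. Convexity is the case $\omega=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:density}]
We may assume that $\inf U=0$. Let $\rho_j$ be the density, with respect to $e^{-\gamma_jU}\nu$, of the law at the end of stage $j$, with $\rho_0=1$ and $\gamma_0=0$. Stage $j$ starts from the density $\rho_{j-1}e^{(\gamma_j-\gamma_{j-1})U}$. By Lemma~\ref{lm:resolvent} and induction, $\rho_j\le e^{\gamma_j\sup U}$. The density with respect to $\nu$ is $\rho_je^{-\gamma_jU}\le e^{\sup U}$.
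\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:single}]
Let $L_\theta:=\dd P_\theta/\dd P_0-1$. By \eqref{eq:hermite} and the orthogonality of Hermite polynomials,
\[
 P_0(L_\theta L_{\theta'})=\sum_{j\ge k}\E c_j(y)^2\,\ip{\theta,\theta'}^j\le\kappa\,|\ip{\theta,\theta'}|^k .
\]
Suppose that some $\phi$ violates hardness. Replacing $\phi$ by $1-\phi$ if necessary, we may assume that the set $\Theta:=\{\theta:P_\theta(\phi)-P_0(\phi)>\tau\}$ has probability at least $e^{-D}/2$. Let $\theta,\theta'$ be independent and uniform on $\Theta$. Since $P_0(L_\theta)=0$ and $|\phi-\frac12|\le\frac12$, the Cauchy--Schwarz inequality gives
\[
 \tau^2\le P_0\big((\phi-\tfrac12)\,\E_\theta L_\theta\big)^2\le\frac\kappa4\,\E|\ip{\theta,\theta'}|^k .
\]
If $v$ is uniform on the sphere and $m\ge2$, then $\E|v_1|^m\le(m/d)^{m/2}$. Indeed, for a standard Gaussian vector $x$ we have $\E|v_1|^m=\E|x_1|^m/\E\|x\|^m$, where the numerator is at most $m^{m/2}$ and the denominator is at least $d^{m/2}$. Condition on $\theta$, and apply Jensen's inequality with $m=2kD$ to get
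\[
 \E|\ip{\theta,\theta'}|^k\le\big(2e^D\,\E|v_1|^{2kD}\big)^{1/(2D)}\le\sqrt{2e}\left(\frac{2kD}{d}\right)^{k/2}.
\]
Since $\sqrt{2e}<4$, this contradicts the assumed lower bound on $\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $m=\lceil8D\rceil$, and let $\theta$ be uniform on $\{\pm1\}^m$. Let $M$ be the smallest odd integer that is at least $8/\tanh^2\eps$, and put $L=mM=O(D/\eps^2)$. The chain will cast $L$ votes, with vote $i$ concerning coordinate $j(i):=\lceil i/M\rceil$ of $\theta$.

\emph{The chain.} Start from the binary tree of strings $s\in\{\pm1\}^i$, $0\le i\le L$. Subdivide the edge between each nonempty string $s$ and its parent by a new vertex $\hat s$, which we call a gate. In the resulting tree, $K$ proposes the parent with probability $2/3$ and each child with probability $1/6$, and it stays put with the remaining probability. This kernel is reversible with respect to $\nu(w)\propto4^{-\mathrm{depth}(w)}$, and $\nu$ gives the root mass at least $1/2$. For a string $s$ of length $i$, and a number $\Gamma>0$ to be chosen, set
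\[
 V(s)=-\Gamma i,\qquad h(s)=0,\qquad V(\hat s)=-\Gamma(i-1)+1,\qquad h(\hat s)=-\eps s_i\theta_{j(i)} .
\]
Each leaf $s$ determines an estimate $\hat\theta(s)\in\{\pm1\}^m$ by taking the majority in each block of $M$ votes. Let $u=2$ at leaves with $\ip{\hat\theta(s),\theta}\ge m/2$, and $u=0$ elsewhere. Then {\bf (A.1)} holds with $\Lambda=\Gamma L+1$, and {\bf (A.2)} is immediate. By Hoeffding's inequality, $\Prob(u(w)>1)\le e^{-m/8}\le e^{-D}$, which is {\bf (A.3)}.

\emph{Its behavior.} Start at the root, and first forbid the backward moves from a string $s$ to its own gate $\hat s$. From a string of length $i-1$, the chain enters the gate with last symbol $s_i$ with probability $\frac16\exp(-1+\eps s_i\theta_{j(i)})$ per step. Both moves out of a gate lower the potential and are always accepted, so either gate is left in the forward direction with probability $1/5$. Consequently, each vote takes at most $C_0$ steps in expectation, for an absolute integer constant $C_0$. Given $\theta$, the votes are independent, with $\E[s_i\theta_{j(i)}]=\tanh\eps$.

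By Markov's inequality, a leaf is reached within $T=10C_0L$ steps with probability at least $9/10$. Each majority is wrong with probability at most $\exp(-\frac M2\tanh^2\eps)\le1/40$. Hence, with probability at least $9/10$, at most $m/4$ of them are wrong, in which case $u=2$ at that leaf.

A forbidden move raises the potential by at least $\Gamma$. With $\Gamma=\log(10T)$, the true chain makes such a move within $T$ steps with probability at most $1/10$. It therefore reaches $\{u\ge2\}$ within $T$ steps with probability at least $\frac12\cdot\frac7{10}>\frac13$. Finally, $T=O(D/\eps^2)$ and $\eps^2\Lambda=O(D\log(D/\eps))$. \qed

\end{document}
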